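# Tracking Averaged Hindsight in Storage Dispatch: A Half-Revenue Identity and a Sharp Penalty Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Prediction-free dispatch steers energy storage toward a state-of-charge (SoC) reference, learned by regressing hindsight-optimal trajectories on the observations made so far. This paper determines what the scheme costs when the regression is perfect. First, take time-reversible scenarios whose price deviations have autoregression coefficient $\rho$. The updated reference then recovers exactly the fraction $(1-\rho)/2$ of the revenue that foresight gains over a static reference, for every capacity, horizon and convex dispatch cost. Second, for i.i.d. scenarios and one storage unit of large capacity $B$, we find the optimal tracking penalty with its leading constant, and the cost on both sides of it. The best excess cost per period has order $\log^3B/B^2$, whereas the constant reference $B/2$ achieves $O(\log B/B^2)$. A perfectly learned reference can thus be worse than a constant one by an unbounded factor.

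## Nomenclature

| Symbol | Meaning |
|---|---|
| $B$ / $T$ | Storage capacity / number of periods |
| $x_t$ / $u_t$ | SoC / its increment $x_t-x_{t-1}$ |
| $x_t^*$ / $\hat x_t$ / $\bar x_t$ | Hindsight SoC / updated reference / static reference |
| $\varphi$ / $\hat\lambda$ | Tracking penalty / opportunity cost |
| $v_t(\lambda)$ | Best increment when stored energy is valued at $\lambda$ |
| $\mathbb E_t$ | Expectation given the scenarios of periods $1,\dots,t$ |
| $\langle X_t\rangle$ | Average $T^{-1}\sum_{t=1}^T\mathbb E X_t$ |

## I. Introduction

Storage couples dispatch decisions over time, so minimizing each period's cost separately is myopic. One remedy is to solve past scenarios with full foresight and average the resulting SoC trajectories by kernel regression. The operator then tracks this average in real time [1]–[3]. Huang et al. [1] combine a quadratic tracking penalty with a learned opportunity cost. They report a cost of \$115,234 with a tuned penalty, \$123,298 with no penalty, and \$144,043 with near-strict tracking.

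Three groups of results are related. The first compares online trading with a prophet. For one unit and i.i.d. prices, half of the prophet's profit is the optimal guarantee [4]. The second averages hindsight *values*, recomputed from the current state [5], [6]; for storage trading, [5] obtains near-optimal regret this way. The third studies feedback control of a large store. Lyapunov control loses $O(1/B)$ per period [7], and two-level feedback loses $\Theta(\log^2B/B^2)$ [8]. In a Brownian model, feedback that is singular at the SoC limits loses order $1/B^2$ [9].

None of these treats averaged hindsight *trajectories*. The regret in [1] is measured in the tracking objective, so it does not say whether that objective is a good one. We therefore ask: **with unlimited data, what does tracking the learned reference cost, and how tightly should it be tracked?** Table I places the answer among the closest results.

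**Table I. Comparison with related work**

| Work | Policy | Result |
|---|---|---|
| [1] | Learned SoC reference | Regret in the tracking objective; penalty tuned empirically |
| [4] | Price threshold, one unit | At least half of the prophet's profit |
| [5] | Averaged hindsight values | Regret bounds for $B$ proportional to $T$ |
| [7], [8] | Fixed SoC target | Excess cost $O(1/B)$; $\Theta(\log^2B/B^2)$ |
| This paper | Learned SoC reference | Exact revenue; optimal penalty; excess cost $\Theta(\log^3B/B^2)$ |

The contributions are as follows.

1. **Revenue Identity:** A time-reversal argument gives the revenue of the updated reference exactly.
2. **Sharp Penalty Threshold:** Matching upper and lower bounds determine the U-shaped dependence of the cost on the penalty, and locate its minimum.
3. **Separations:** For a large store, strict tracking is worse than no tracking. Optimally tuned tracking is worse than tracking a constant.

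Section II gives the model and Section III the results. Section IV works out an example, and Section V concludes. Proofs are in the Appendix.

## II. Problem Formulation and Preliminaries

### A. Hindsight Economic Dispatch

Let $\xi_t$ be the scenario (price and net load) of period $t$. Let $f_t(u)=f(u;\xi_t)$ be the least cost of operating the microgrid in that period when the SoC changes by $u$. Generators, conversion losses and convex network constraints have been minimized out. We assume that $f_t$ is convex and continuous on a fixed closed interval $U\subseteq[-1,1]$ with $0$ in its interior, and infinite elsewhere. Self-discharge is omitted. The hindsight problem is

$$\min\sum_{t=1}^T f_t(x_t-x_{t-1})\quad\text{s.t. } 0\le x_t\le B,\quad x_0=x_T=B/2.\tag{1}$$

Let $x^*$ be the solution with the smallest $\sum_t(x_t-B/2)^2$, and put $u_t^*=x_t^*-x_{t-1}^*$.

### B. Reference and Real-Time Policy

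Kernel regression estimates a conditional mean. We remove its estimation error by setting

$$\hat x_t=\mathbb E_t x_t^*,\qquad \bar x_t=\mathbb E x_t^*.$$

We also remove the error of the online solver. Starting at $x_0=B/2$, the operator observes $\xi_t$ and solves the single-period problem of [1] exactly:

$$x_t\in\arg\min_{0\le x\le B}\ f_t(x-x_{t-1})-\hat\lambda(x-x_{t-1})+\varphi(x-\hat x_t)^2.\tag{2}$$

In [1], $\hat\lambda$ estimates the average price over the horizon, which becomes constant on a long i.i.d. horizon. We allow any constant $\hat\lambda$ and any $\varphi\ge0$.

### C. Excess Cost

Theorems 2 and 3 use the following assumptions. Theorem 1 does not.

*Assumption 1:* The scenarios are i.i.d., and the $f_t$ have a common Lipschitz constant on $U$. For each $\lambda$, the minimizer $v_t(\lambda)$ of $f_t(u)-\lambda u$ is almost surely unique.

*Assumption 2:* Let $g(\lambda)=\mathbb Ev_t(\lambda)$. For some $\lambda_0$,

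$$g(\lambda_0)=0,\qquad \kappa:=g'(\lambda_0)>0,\qquad \sigma^2:=\mathbb Ev_t(\lambda_0)^2>0.$$

An unlimited store would use the increments $v_t(\lambda_0)$. With leftover energy valued at $\lambda_0$, the excess cost over that benchmark is

$$R(\varphi,\hat\lambda)=\Big\langle f_t(u_t)-\lambda_0u_t-\min_u\,[f_t(u)-\lambda_0u]\Big\rangle.\tag{3}$$

## III. Performance of Reference Tracking

### A. Motivation

Suppose a cheap period arrives. The hindsight plan charges in it, and makes room partly by holding less energy beforehand. Once the period is observed, the reference revises its view of the *past* SoC. A physical store cannot make that revision. Time reversal shows that, for i.i.d. scenarios, the revision cancels exactly half of the response on average.

### B. Revenue of the Reference

For an integrable price $c_t=c(\xi_t)$, let $\Pi(x)=-\mathbb E\sum_tc_t(x_t-x_{t-1})$ be the trading revenue. Put $\tilde c_t=c_t-\mathbb Ec_t$.

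**Theorem 1. Half-Revenue Identity.** *Suppose $(\xi_1,\dots,\xi_T)$ and $(\xi_T,\dots,\xi_1)$ have the same law, and $\mathbb E_t\tilde c_{t+1}=\rho\,\tilde c_t$ for $1\le t<T$. Then, for every $B$ and $T$,*

$$\Pi(\hat x)-\Pi(\bar x)=\frac{1-\rho}{2}\,\big[\Pi(x^*)-\Pi(\bar x)\big].\tag{4}$$

*If the scenarios are independent, then $\rho=0$ is admissible and $\hat x$ is feasible for (1). If they are i.i.d., then $\Pi(\hat x)=\Pi(x^*)/2$.*

*Proof.* See Appendix A.

**Remark 1.** The half in [4] is a worst case over price laws, whereas (4) is an equality for each law. The hypotheses cover stationary Gaussian AR(1) prices, for which the reference retains little revenue when $\rho$ is close to one. With correlated scenarios the reference may violate the power limits, and (4) describes its nominal revenue.

### C. Optimal Tracking Penalty

A large penalty forces the store to follow the revisions. A small penalty lets it hit its limits. The balance occurs at

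$$\varphi^*=\frac{2\sigma^2}{27\kappa}\,\frac{\log^3B}{B^2},\tag{5}$$

where logarithms are natural.

**Theorem 2. Sharp Penalty Threshold.** *Let Assumptions 1–2 hold, and let $B\to\infty$ with $T\ge B^8$. Define*

$$\omega=\sigma^{-2}\big\langle(\hat x_t-\hat x_{t-1}-v_t(\lambda_0))^2\big\rangle,$$

*which depends on neither $\varphi$ nor $\hat\lambda$. Then $\frac14-o(1)\le\omega\le\frac12+o(1)$, and the following hold.*

*(a) For fixed $0<\gamma<1$, $\ R(\gamma^3\varphi^*,\lambda_0)=B^{-1-\gamma+o(1)}$.*

*(b) For fixed $\gamma>1$, $\ R(\gamma^3\varphi^*,\lambda_0)=(\omega/2+o(1))\,\sigma^2\gamma^3\varphi^*$.*

*(c) The best achievable excess cost is*

$$\inf_{\varphi\ge0,\ \hat\lambda}R(\varphi,\hat\lambda)=(\omega+o(1))\,\frac{\sigma^4}{27\kappa}\,\frac{\log^3B}{B^2},\tag{6}$$

*and any parameters attaining (6) have $\varphi=(1+o(1))\varphi^*$.*

**Theorem 3. Comparison with Simpler Policies.** *In the setting of Theorem 2:*

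*(a) No tracking gives $R(0,\lambda_0)=O(1/B)$. Strict tracking, $x=\hat x$, has excess cost bounded away from zero.*

*(b) If $\hat x_t$ in (2) is replaced by $B/2$, a suitable penalty gives excess cost at most $(1+o(1))\,\sigma^4\log B/(\kappa B^2)$.*

*Proof.* See Appendices B–E.

**Remark 2. Rationale.** The following heuristic explains (5). The reference comes within $d$ of empty with probability about $e^{-B/d}$. The tracking error then exceeds $d$ with probability about $e^{-2\kappa\varphi d^2/\sigma^2}$. At $\varphi=\gamma^3\varphi^*$, the largest value of the product is $B^{-\gamma}$. A nearly empty store is exactly empty in roughly a fraction $1/B$ of periods, which gives the loss $B^{-1-\gamma}$. This meets the cost of tracking at $\gamma=1$.

### D. Extensions and Limits

The proof of (4) applies unchanged to several storage units with a jointly convex cost, with products read as inner products. It also covers independent scenarios with an asymmetric daily profile. In that case, the gains $\Pi(\hat x)-\Pi(\bar x)$ for the profile and for its mirror image add up to $\Pi(x^*)-\Pi(\bar x)$.

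Theorems 2 and 3 concern one unit and i.i.d. scenarios. They do not measure the benefit of learning a predictable profile. Their separation factor, at least $(1/108-o(1))\log^2B$, is asymptotic and is not claimed for short-duration batteries.

## IV. Case Study

### A. Setup

This example is analytical. Take $U=[-1,1]$ and $f_t(u)=c_tu$, with $c_t$ i.i.d. uniform on $[0,1]$. Then $\lambda_0=1/2$, $\kappa=2$ and $\sigma=1$. An unlimited store earns $1/4$ per period.

### B. Small and Large Capacity

For $B=1$ and $0<t<T$, we have $x_t^*=\mathbf 1\{c_{t+1}>c_t\}$ and $\hat x_t=1-c_t$. Their revenues are $(T-1)/6$ and $(T-1)/12$, in agreement with Theorem 1.

For large $B$, the optimal penalty is $\varphi^*=\log^3B/(27B^2)$. Table II lists the costs. Its first three rows are ordered as in the experiments of [1], although there is no estimation error here.

**Table II. Excess cost per period**

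| Policy | Excess cost |
|---|---|
| Strict tracking | $1/8+o(1)$ |
| No tracking | $O(1/B)$ |
| Learned reference, best penalty | $(\omega/54+o(1))\log^3B/B^2$ |
| Constant reference, best penalty | at most $(1/2+o(1))\log B/B^2$ |

## V. Conclusion

Tracking averaged hindsight has a cost that more data cannot remove. For i.i.d. scenarios, the reference earns exactly half of the hindsight revenue. Soft tracking of a large store is best at the penalty (5), and even then it loses a factor of order at least $\log^2B$ to a constant reference. The limiting value of $\omega$ and the threshold for coupled storage units remain open.

## Appendix

### A. Proof of the revenue identity

Put $y_t=x_t^*-B/2$. The trajectories $x^*,\hat x,\bar x$ have the same means and endpoints. Summation by parts gives

$$\Pi(x^*)-\Pi(\bar x)=\sum_{t=1}^{T-1}\mathbb E(\tilde c_{t+1}-\tilde c_t)y_t,$$

$$\Pi(\hat x)-\Pi(\bar x)=\sum_{t=1}^{T-1}\mathbb E\big[(\tilde c_{t+1}-\tilde c_t)\,\mathbb E_ty_t\big]=(1-\rho)A,\qquad A:=-\sum_{t=1}^{T-1}\mathbb E\tilde c_ty_t.$$

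The map $(x_t)\mapsto(B-x_{T-t})$ reverses the order of the increments and keeps their signs. It preserves the constraints and the tie-breaking rule. It therefore sends the solution for a scenario sequence to the solution for the reversed sequence. By reversibility, $A=\sum_{t=1}^{T-1}\mathbb E\tilde c_{t+1}y_t$. The first display thus equals $2A$, which proves (4). If $\mathbb Ec_t$ is constant, then $\Pi(\bar x)=0$.

Feasibility rests on the following lemma.

**Lemma 1.** *Let $x^*$ and $x'$ solve (1) for scenario sequences that differ only in period $t$. Put $\delta_j=x_j^*-x_j'$. Then $\delta_{t-1}\delta_t\le0$.*

*Proof.* Otherwise, by symmetry, we may assume both are positive. Take $0<s<\min(\delta_{t-1},\delta_t)$. Set $d_j=s\delta_j/\delta_{t-1}$ for $j<t$ and $d_j=s\delta_j/\delta_t$ for $j\ge t$.

The paths $x^*-d$ and $x'+d$ keep their increments in period $t$. On each side of that period they are complementary convex combinations of $x^*$ and $x'$. They are therefore feasible and their total cost has not increased, so both are optimal. Their total squared distance from $B/2$ has strictly decreased, which contradicts the tie-breaking rule. ∎

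For independent scenarios, obtain $x'$ by resampling $\xi_t$, and let $u_t'=x_t'-x_{t-1}'$. By Lemma 1,

$$x_t^*-x_{t-1}'=u_t^*+\delta_{t-1}=u_t'+\delta_t$$

lies between $u_t^*$ and $u_t'$. Hence $\hat x_t-\hat x_{t-1}=\mathbb E_t[x_t^*-x_{t-1}']\in U$. The other constraints survive averaging. This proves Theorem 1. ∎

### B. Preliminary estimates

From now on, Assumptions 1–2 hold and $B$ is large. We subtract $\lambda_0u$ and a random constant from $f_t$, and $\lambda_0$ from $\hat\lambda$. This changes no trajectory, so we may assume $\lambda_0=0$ and $\min f_t=0$. Then $0\le f_t\le C$ on $U$ and $R=\langle f_t(u_t)\rangle$.

Write $v_t=v_t(0)$ and $k=\log B$. Positive constants $c,C$ may depend on the law of $f_t$ and on parameters declared fixed. A probability is *negligible* if it is smaller than every power of $1/B$. A period is *interior* if $B^3+1\le t\le T-B^3$; the other periods form a fraction $O(B^{-5})$.

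The reflection $x\mapsto B-x$, $f_t(u)\mapsto f_t(-u)$, $\hat\lambda\mapsto-\hat\lambda$ preserves the assumptions, $\kappa$ and $\sigma$. It lets us treat one SoC limit at a time.

**1) Price responses.** Since $v_t(\cdot)$ is nondecreasing, $\mathbb E|v_t(\lambda)-v_t|=|g(\lambda)|\le C|\lambda|$. As $\lambda\to0$,

$$\mathbb E\max_u[\lambda u-f_t(u)]=\int_0^\lambda g\sim\frac{\kappa\lambda^2}2,\qquad \mathbb Ef_t(v_t(\lambda))=\lambda g(\lambda)-\int_0^\lambda g\sim\frac{\kappa\lambda^2}2.\tag{7}$$

For $\lambda>0$, we have $f_t(u)\ge\lambda(u-v_t(\lambda))$ and $f_t(u)\ge\lambda(v_t(-\lambda)-u)$. Thus $|u-v_t|\le v_t(\lambda)-v_t(-\lambda)+f_t(u)/\lambda$. Averaging and optimizing over $\lambda$ gives, for any policy,

$$\langle|u_t-v_t|\rangle\le C\sqrt R.\tag{8}$$

Let $z_t=\hat x_t-x_t$ and $p_t=\hat\lambda+2\varphi z_t$. By Theorem 1, $|z_t-z_{t-1}|\le2$. For any $\lambda$ determined before period $t$, optimality in (2) gives

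$$x_t>0,\ p_t\le\lambda\ \Rightarrow\ u_t\le v_t(\lambda);\qquad x_t<B,\ p_t\ge\lambda\ \Rightarrow\ u_t\ge v_t(\lambda).\tag{9}$$

Indeed, if $u_t>v_t(\lambda)$, the left derivative of $f_t$ at $u_t$ exceeds $\lambda$, so lowering $x_t$ improves (2). The second implication is symmetric.

Let $\pi=\langle\mathbf 1\{x_t\in\{0,B\}\}\rangle$. If $x_t=0$, then $u_{t+1}\ge0$, so the next expected cost is at least $\mathbb E[f_1(0);v_1<0]>0$. With the reflected statement, this gives

$$\pi\le CR+1/T.\tag{10}$$

**2) Random walks.** For small $\mu>0$, Taylor expansion shows that $\mathbb Ee^{-\theta v_t(\mu)}=1$ has a positive root $\theta(\mu)\sim2\kappa\mu/\sigma^2$. Let $P$ be the probability that the walk from $0$ with steps $v_t(\mu)$ crosses $-\ell$ before $\ell'$. Steps are bounded by one, so optional stopping gives

$$e^{-\theta(\ell+1)}(1-e^{-\theta\ell'})\le P\le e^{-\theta\ell}.\tag{11}$$

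For fixed $y>0$, put $\mu_y=\sigma^2yk/(2\kappa B)$, so that $\theta(\mu_y)\sim yk/B$.

**3) Location of the reference.** We compare $x^*$ with constant-price paths, a device used for deterministic storage in [10]. With $[\cdot]$ denoting clipping to $[0,B]$, define

$$r_0=a_T=B/2,\qquad r_t=[r_{t-1}+v_t(\mu)],\qquad a_{t-1}=[a_t-v_t(\mu)].$$

Then $r_t$ depends only on periods up to $t$, and $a_t$ only on later ones.

**Lemma 2.** *Almost surely, $x_t^*$ lies between $r_t$ and $a_t$. If $r_{t-1}+v_t(\mu)\ge a_t$, then $u_t^*\le v_t(\mu)$.*

*Proof.* Replacing each $f_t(u)$ by $f_t(u)-\mu u$ leaves (1) unchanged. For these costs, let $A_t(x)$ be the least cost of reaching $x$ at time $t$, and $V_t(x)$ the least cost of finishing from there.

The function $A_t$ is the infimal convolution of $A_{t-1}$ with the period cost, restricted to $[0,B]$. Unique minimizers add under convolution and are clipped under restriction. By induction, $A_t$ is convex with unique minimizer $r_t$. Likewise $V_t$ is convex with unique minimizer $a_t$. Since $x_t^*$ minimizes $A_t+V_t$, the first claim follows.

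If $u_t^*>v_t(\mu)\ge a_t-r_{t-1}$, then $x_{t-1}^*<r_{t-1}$ or $x_t^*>a_t$. Slightly raising the former, or lowering the latter, reduces both the period cost and $A_{t-1}$ or $V_t$. This contradicts optimality. ∎

**Lemma 3.** *Let $\mu\to0$, $\mu B\to\infty$, $\theta=\theta(\mu)$ and $0\le\ell<B$. For $t\le T-B^3$,*

$$e^{-\theta(\ell+1)}(1-e^{-\theta(B-\ell)})-e^{-cB}\le\mathbb P(a_t>\ell)\le e^{-\theta\ell}+e^{-cB}.\tag{12}$$

*The same bounds hold for $B-r_t$ when $t\ge B^3$. For $t\le T-B^3$ and fixed $\eta\in(0,1/2)$,*

$$\hat x_t\le r_t+1/\theta+1,\qquad\text{and}\qquad \hat x_t\ge(1-o(1))/\theta\ \text{ on }\{r_t\ge\eta B\}.\tag{13}$$

*Proof.* We use Siegmund's duality [11]. We have $a_t>\ell$ if and only if $a_{t+1}>\ell+v_{t+1}(\mu)$. Iterate until the walk started at $\ell$ leaves $[0,B)$. The event holds if the exit is downward and fails if it is upward.

The drift is at least $c/B$. By Hoeffding's inequality, the exit takes more than $B^3$ steps with probability at most $e^{-cB}$. Now (11) gives (12). The sequence $B-r_t$ obeys the same recursion in the opposite time direction.

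By Lemma 2, $\mathbb E_t\min(r_t,a_t)\le\hat x_t\le r_t+\mathbb Ea_t$. Integrating (12) over $\ell$ gives (13). ∎

**4) Motion of the reference.** Put $w_t=\hat x_t-\hat x_{t-1}-v_t$, so that $\langle w_t^2\rangle=\omega\sigma^2$. Put $\varepsilon=k^{5/4}/B$, and note that $\varepsilon^2=o(\varphi^*)$.

**Lemma 4.** *For interior $t$, except with negligible probability,*

$$|\mathbb E_{t-1}w_t|\le C\varepsilon,\qquad \mathbb E_{t-1}w_t^2\le\sigma^2+C\varepsilon.\tag{14}$$

*Moreover, $\frac14-o(1)\le\omega\le\frac12+o(1)$.*

*Proof.* Take $\mu=\varepsilon$. By (12), $r_{t-1}\ge2B/3$ and $a_t\le B/3$, except with negligible probability. Lemma 2 and reflection then give $v_t(-\varepsilon)\le u_t^*\le v_t(\varepsilon)$, with the same qualification. Apply Markov's inequality to the conditional probability of failure. It follows that

$$\beta_t:=\mathbb E_{t-1}|u_t^*-v_t|\le C\varepsilon$$

except with negligible probability.

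Write $w_t=N_t+\mathbb E_t(u_t^*-v_t)$, where $N_t=\mathbb E_tx_{t-1}^*-\hat x_{t-1}$ is the revision of the past. Then $|N_t|\le2$ and $\mathbb E_{t-1}N_t=0$.

Resample $\xi_t$ as in Appendix A. Lemma 1 gives $\delta_{t-1}^2+\delta_t^2\le(u_t^*-u_t')^2$. The two solutions are i.i.d. given the other scenarios. By Jensen's inequality,

$$\mathbb E_{t-1}N_t^2\le\tfrac12\mathbb E_{t-1}\delta_{t-1}^2,\qquad \tfrac12\mathbb E_{t-1}(u_t^*-u_t')^2\le\mathbb E_{t-1}(u_t^*)^2\le\sigma^2+2\beta_t.$$

This proves (14). Time reversal gives $\langle\delta_{t-1}^2\rangle=\langle\delta_t^2\rangle$, where the $t$-th terms resample $\xi_t$. Hence $\langle N_t^2\rangle\le\sigma^2/2+o(1)$, and $\omega\le1/2+o(1)$.

Finally, apply Theorem 1 with $c_t=v_t$. It gives

$$\langle v_tw_t\rangle=\tfrac12\langle v_tu_t^*\rangle-\sigma^2=-\sigma^2/2+o(1).$$

The Cauchy–Schwarz inequality yields $\omega\ge1/4-o(1)$. ∎

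**5) A balance equation.** Let $\zeta_t=z_t+s$ for a constant $|s|\le B$. Its increment is $w_t-(u_t-v_t)$. We average the telescoping differences $\zeta_t^2-\zeta_{t-1}^2$, using $\mathbb E_{t-1}v_t=0$, (14) and Cauchy–Schwarz. This gives

$$2\langle\zeta_{t-1}u_t\rangle=\omega\sigma^2+O\big(\varepsilon\langle\zeta_{t-1}^2\rangle^{1/2}+\langle|u_t-v_t|\rangle\big)+o(1).\tag{15}$$

### C. Proof of the lower bounds

**Lemma 5.** *Fix $0<\gamma<1$. Uniformly over $\hat\lambda$ and $0\le\varphi\le\bar\varphi:=\gamma^3\varphi^*$, we have $R\ge B^{-1-\gamma-o(1)}$.*

*Proof.* By reflection, assume $\hat\lambda\le0$. Take $y=2\gamma/3$, $\mu=\mu_y$ and $d=1/\theta(\mu)+1\sim B/(yk)$. For $t\le T-B^3$, we claim

$$\hat x_t\le r_t+d,\qquad x_t\le r_t+d.\tag{16}$$

The first bound is (13). The second follows by induction, and is immediate if $x_t\le\hat x_t$. Otherwise $x_t>0$ and $p_t\le0$, so (9) gives

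$$x_t\le\min\{B,\ r_{t-1}+d+v_t(\mu)\}\le r_t+d.$$

Fix an integer $J$ and put $h=d/J$. Start at an interior period, and require $r<h$ there. By (12), this has probability at least $B^{-y-o(1)}$. By (16), it implies $x\le(J+1)h$.

Now run consecutive stages $j=1,\dots,J+2$. Define

$$\ell_j=(J+1-j)^+h,\qquad \nu_j=2\bar\varphi(j+1)h,$$

with $\ell_0=(J+1)h$. Since $\nu_j\asymp k^2/B$, we have $\nu_j\ge\mu$. Stage $j$ runs a fresh walk $S$ with steps $v_t(\nu_j)$ until it leaves $(-h,h)$. The stage *succeeds* if the exit is downward and takes at most $B^2$ steps.

Suppose stage $j$ starts with $r\le h$ and $x\le\ell_{j-1}$, and succeeds. We have $r_t\le(r_{t-1}+v_t(\nu_j))^+$, so $r_t\le2h$ throughout the stage. At its end, $S\le-h$ is at its running minimum, so $r=0$.

By (16), $\hat x_t\le(J+2)h$ during the stage. Hence $x_t>\ell_j$ implies $p_t\le\nu_j$, and (9) gives

$$x_t\le\max\{\ell_j,\ x_{t-1}+v_t(\nu_j)\}.$$

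The running-minimum argument now gives $x\le\ell_j$ at the end of the stage. The starting conditions therefore pass from each successful stage to the next.

If all stages succeed, the last one starts at $x=0$. Over that stage, $\sum_t(u_t-v_t(\nu_{J+2}))\ge h$. Each term is at most $2$ and can be positive only when $x_t=0$. So the store is empty in at least $h/2$ periods.

By Hoeffding's inequality, a stage lasts longer than $B^2$ with probability at most $e^{-ck^4}$. Put $\alpha=2\kappa\bar\varphi/\sigma^2$. Then $\theta(\nu_j)\sim2\alpha(j+1)h$ and $\alpha d^2\sim\gamma k/3$. By (11) and the strong Markov property, all stages succeed with probability at least

$$\exp\Big(-(1+o(1))\,2\alpha h^2\sum_{j=1}^{J+2}(j+1)\Big)=B^{-\gamma/3-O(1/J)-o(1)}.$$

The stages fit in a window of $(J+2)B^2$ periods. Averaging over all interior windows gives

$$\pi\ge\frac{ch}{B^2}\,B^{-y-\gamma/3-O(1/J)-o(1)}=B^{-1-\gamma-O(1/J)-o(1)}.$$

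Since $J$ is arbitrary, (10) completes the proof. ∎

**Lemma 6.** *Let $\psi=\min(\varphi,B^{-5/4})$. Uniformly over $\hat\lambda$ and $\varphi\ge\varphi^*/8$, we have $R\ge(\omega/2-o(1))\sigma^2\psi$.*

*Proof.* We may assume $R\le1/B$. Let $s$ be $\hat\lambda/(2\varphi)$ clipped to $[-B,B]$, and let $\zeta_t=z_t+s$. Whenever $\zeta_t\ne0$, the price $p_t$ has the sign of $\zeta_t$, and $|p_t|\ge2\psi|\zeta_t|$. Put

$$X=2\kappa\psi^2\langle\zeta_{t-1}^2\rangle,\qquad q_t=2\psi\,\operatorname{sgn}(\zeta_{t-1})\,(|\zeta_{t-1}|-2)^+.$$

If $0<x_t<B$, then (9) places $v_t(q_t)$ between $v_t$ and $u_t$. Hence $f_t(u_t)\ge f_t(v_t(q_t))$. In every case, $f_t(v_t(q_t))\le2|q_t|=o(1)$. So (7) and (10) give

$$X\le(1+o(1))R+o(\psi).\tag{17}$$

Next, use $f_t(u_t)\ge\lambda u_t-\max_u[\lambda u-f_t(u)]$ with $\lambda=2\psi\zeta_{t-1}$. By (7), (8) and (15),

$$R+(1+o(1))X\ge2\psi\langle\zeta_{t-1}u_t\rangle\ge(\omega\sigma^2-o(1))\psi-C\varepsilon\sqrt X.$$

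Since $\varepsilon^2=o(\psi)$, the last term is $o(\psi+X)$. Substituting (17) proves the lemma. ∎

### D. Proof of the upper bounds

Here $\hat\lambda=0$. We treat two cases together.

- **Learned case:** $\varphi=\gamma^3\varphi^*$, with $\gamma>0$ fixed.
- **Constant case:** the reference is $B/2$, and $\varphi=2\chi\sigma^2k/(\kappa B^2)$, with $\chi>1$ fixed.

In the constant case $w_t=-v_t$. Thus (14) holds for every $t$ with $\varepsilon=0$, and (15) holds with $\varepsilon=0$ and $\omega=1$. In both cases, $\varphi B\to0$ and $\varepsilon^2=o(\varphi)$.

**1) Cost in terms of boundary visits.** If $0<x_t<B$, then (9) gives

$$v_t(2\varphi(z_{t-1}-2))\le u_t\le v_t(2\varphi(z_{t-1}+2)).$$

Put $Y=\varphi\langle z_{t-1}^2\rangle$. By (7) and the monotonicity of $f_t$ on each side of $v_t$,

$$\langle|u_t-v_t|\rangle=O(\varphi B+\pi),\qquad \langle z_{t-1}u_t\rangle=(2\kappa+o(1))Y+O(\varphi B+B\pi),$$

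$$R\le(2\kappa+o(1))\varphi Y+O(\varphi^2B+\pi).$$

If $B\pi\to0$, then (15) reads $(4\kappa+o(1))Y=\omega\sigma^2+o(1+\sqrt Y)$. Consequently,

$$B\pi\to0\quad\Longrightarrow\quad R\le(\omega/2+o(1))\sigma^2\varphi+C\pi.\tag{18}$$

**2) Boundary visits in terms of near visits.** For $1\le h\le B/2$, let $H(x)=((h-x)^+)^2$. Then

$$H(x_t)-H(x_{t-1})\le-2(h-x_{t-1})^+u_t+\mathbf 1\{x_{t-1}\le h+1\}.$$

If $x_{t-1}\le h$, then (9) gives $u_t\ge v_t(-2\varphi B)$, so $\mathbb E_{t-1}u_t\ge-C\varphi B$. If $x_{t-1}=0$, then also $u_t\ge0$, so $\mathbb E_{t-1}u_t\ge\mathbb Ev_t^+-o(1)\ge c$. Averaging, with $H(x_0)=0$, yields

$$\langle\mathbf 1\{x_t=0\}\rangle\le C(1/h+\varphi B)\,\langle\mathbf 1\{x_t\le h+1\}\rangle+C/T.\tag{19}$$

This argument is also valid for $\varphi=0$.

**3) Tail of the tracking error.** We use an exponential drift argument in the style of [12]. Fix a small $\eta>0$, and set

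$$b=(1-\eta)\,2\kappa\varphi/\sigma^2,\qquad \Psi_t=\exp\big(b(z_t^+)^2\big).$$

Suppose (14) holds at $t$, and write $z=z_{t-1}$. If $z>2$, then $x_t<B$. By (9),

$$z_t-z\le D:=\hat x_t-\hat x_{t-1}-v_t(2\varphi(z-2)).$$

Here $|D|\le2$, and

$$\mathbb E_{t-1}D\le-(2\kappa-o(1))\varphi z+\sqrt\varphi,\qquad \mathbb E_{t-1}D^2\le\sigma^2+o(1).$$

We have $\Psi_t/\Psi_{t-1}\le e^{2bzD+4b}$ and $bB\to0$. A second-order expansion gives

$$\mathbb E_{t-1}\Psi_t/\Psi_{t-1}\le1-(4\eta\kappa-o(1))\varphi bz^2+Cbz\sqrt\varphi+Cb.$$

Absorbing the term linear in $z$, we obtain

$$\mathbb E_{t-1}\Psi_t\le\Psi_{t-1}\big(1-c\varphi\log\Psi_{t-1}+C\varphi\big).\tag{20}$$

If $z\le2$, then $\Psi_t\le e^{16b}$, and (20) holds again.

Condition on the history at a starting time. From the first later period at which (14) fails, replace $\Psi$ by zero. Failure is known one period ahead, and the right side of (20) is nonnegative. So (20) holds throughout for the modified process, with $0\log0=0$. By convexity of $y\log y$, its mean $m_t$ satisfies

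$$\log m_t\le(1-c\varphi)\log m_{t-1}+C\varphi.\tag{21}$$

**4) Constant case.** Since $z_0=0$, (21) gives $\mathbb E\Psi_t\le C$ for all $t$. Take $h=B/k^2$. Then

$$\mathbb P(x_t\le h+1)\le Ce^{-b(B/2-h-1)^2}=B^{-(1-\eta)\chi+o(1)}.$$

Since $\eta$ is arbitrary, (19) and reflection give

$$\pi\le B^{-1-\chi+o(1)}+C/T.\tag{22}$$

**5) Learned case.** Let $h=B/k^2$ and $n=\lceil B^2/k^{5/2}\rceil$, and suppose $t-n$ and $t$ are interior. We have $(1-c\varphi)^nbB^2\le Ck^3e^{-c\sqrt k}\to0$. Apply (21) from time $t-n$. For $d>0$ and any event $Q$ determined by that time,

$$\mathbb P(Q,\ z_t\ge d)\le C\,\mathbb P(Q)\,e^{-bd^2}+\text{negligible}.\tag{23}$$

Put $y_j=j\eta$, and consider the paths $r$ with prices $\mu_{y_j}$ for $1\le j\le\lceil\gamma/\eta\rceil$. Let $Q_j$ be the event that $j$ is the first index whose path has $r_{t-n}\ge2\eta B$. By (12),

$$\mathbb P(Q_j)\le B^{-(1-2\eta)y_{j-1}+o(1)}.$$

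The probability that there is no such index is at most $B^{-(1-2\eta)\gamma+o(1)}$.

On $Q_j$, the inequality $r_t<\eta B$ requires a walk with positive drift to fall by $\eta B$ within $n$ steps. By Hoeffding's inequality, this has probability at most $ne^{-ck^{5/2}}$, which is negligible. Otherwise (13) applies, and $x_t\le h+1$ forces $z_t\ge(1-o(1))B/(y_jk)$.

Since $b=(1-\eta)4\gamma^3k^3/(27B^2)$, (23) gives

$$\mathbb P(Q_j,\ x_t\le h+1)\le B^{-(1-2\eta)\left(y_j+\frac{4\gamma^3}{27y_j^2}\right)+\eta+o(1)}.$$

The minimum of $y+4\gamma^3/(27y^2)$ over $y>0$ is $\gamma$, attained at $y=2\gamma/3$. Summing over $j$, and recalling that $\eta$ is arbitrary, we get $\mathbb P(x_t\le h+1)\le B^{-\gamma+o(1)}$. Then (19) and reflection give

$$\pi\le B^{-1-\gamma+o(1)}+O(B^{-5}).\tag{24}$$

### E. Proof of Theorems 2 and 3

Lemma 4 gives the bounds on $\omega$. Equations (18) and (24) give the upper bounds in Theorem 2(a) and (b). Lemmas 5 and 6 give the respective lower bounds.

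For Theorem 2(c), letting $\gamma\downarrow1$ in (b) gives the upper bound in (6). For the lower bound, fix $\gamma\in(1/2,1)$. If $\varphi\le\gamma^3\varphi^*$, Lemma 5 makes $R$ polynomially larger than (6). For all larger $\varphi$, Lemma 6 gives $R\ge(\omega/2-o(1))\sigma^2\gamma^3\varphi^*$. Letting $\gamma\uparrow1$ proves (6). The same two lemmas exclude every sequence of penalties for which $\varphi/\varphi^*$ stays away from one.

For Theorem 3(a), first let $\varphi=0$. Then $u_t=v_t$ unless $x_t\in\{0,B\}$, so $R\le C\pi$. Equation (19) with $h=B/2$, together with reflection, gives $\pi=O(1/B)$. Under strict tracking, $u_t-v_t=w_t$. Then (8) gives $\omega\sigma^2\le2\langle|w_t|\rangle\le C\sqrt R$, so $R\ge c$.

For Theorem 3(b), (18) and (22) give $R\le(\chi+o(1))\sigma^4k/(\kappa B^2)$. Letting $\chi\downarrow1$ completes the proof. ∎
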